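\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Glate}{G_{\mathsf{late}}}
\newcommand{\Gearly}{G_{\mathsf{early}}}

\title{Sensor Capacity and the Worst-Case Cost of Diagnosing Discrete-Event Systems with Independent Unreliable Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the cost of fault diagnosis in discrete-event systems grows with the number of unreliable sensors. Dong, Yin and Li constrain such sensors by a formula of linear temporal logic (LTL) and verify diagnosability in time exponential in the formula. We consider $n$-state plants with $m$ independent sensors of one fixed LTL type, where different transitions may share an output symbol. To each type we assign a number $c$, its \emph{capacity}. For every type, the smallest correct diagnoser needs $n(c+o(1))^m$ bits of memory in the worst case, as $m\to\infty$ with $n\ge m^3$. For safety types that can recover from any history, the worst-case detection delay is $n^2(c+o(1))^{2m}$ in the same range. For these types, the Strong Exponential Time Hypothesis also excludes verification in time $a^{2m}$ times a polynomial for any $1\le a<c$. Permanent failures have capacity $2$, and $K$-loss channels have capacity $K+1$. Under the hypothesis, the base $(K+1)^2$ of the existing procedure for $K$-loss channels is therefore optimal, even without shared symbols.
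\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A diagnoser watches the outputs of a discrete-event system (DES) and must eventually report every fault without raising a false alarm \cite{sampath}. With reliable sensors, the cost of this task is moderate. For a plant with $n$ states, diagnosability is decidable in polynomial time. If the plant is diagnosable, then faults are detected within $O(n^2)$ steps \cite{jiang,yoo}, and a state estimate of $O(n)$ bits suffices online.

Dong, Yin and Li \cite{dong} treat unreliable sensors through an assumption $\varphi$ written in linear temporal logic (LTL). They decide the resulting property, $\varphi$-diagnosability, on a structure with at most $4n^2|X|^2$ states, where $X$ is the state set of a B\"uchi automaton for $\varphi$. In their applications, $\varphi$ has one conjunct per sensor, so $|X|$ can be exponential in the number $m$ of sensors.

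These conjuncts are very simple and do not interact. A typical one says that a channel never loses two messages in a row. One might therefore hope to handle the sensors separately and avoid the product. We ask how much of the exponential growth is necessary.

\subsection{Literature Review on the Cost of Diagnosis}
Verification procedures are available for intermittent losses \cite{carvalho12}, non-deterministic outputs \cite{takai12}, permanent failures \cite{carvalho13,kanagawa}, combinations of failures \cite{takai21}, and boundedly many consecutive losses \cite{oliveira}. The framework of \cite{dong} covers the centralized versions of these scenarios and adds dwell-times and output fairness. It gives no lower bounds.

The closest lower bounds that we know are due to Rintanen \cite{rintanen}. He showed that diagnosability of succinctly described plants is PSPACE-complete, and that diagnosers can be exponential in the number of states, for both explicit and succinct plants. Kupferman and Vardi \cite{kv} showed that deterministic monitors for LTL safety formulae can be doubly exponential. Tight bounds on diagnoser size are also known for active diagnosis \cite{haar} and probabilistic systems \cite{bertrand}. The doubly exponential bounds of \cite{rintanen,kv} use a specially designed succinct plant or formula. Here the plant is explicit, and the formula consists of copies of one sensor specification that we do not choose.

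Our parameter is the asymptotic induced matching number \cite{avz} of a matrix attached to the sensor. Groenland, Mannens, Nederlof, Piecyk and Rz{\c a}\.zewski \cite{mimsup} studied this number, under the name mimsup, for graph homomorphism problems. To our knowledge, it has not been connected with diagnosis before.

\subsection{Our Approach and Contributions}
The past of a sensor restricts its future, so a plant can use sensors as storage that the diagnoser does not see. The \emph{capacity} $c$ of a sensor type is the number of values that can be stored per sensor when many sensors are used together. We show that it is the exact base in the following bounds. The sensors are independent and of one fixed type, transitions may share output symbols, and the first two items concern $m\to\infty$ with $n\ge m^3$.
\begin{itemize}
\item For \emph{every} LTL type, the worst-case diagnoser memory is $n(c+o(1))^m$ bits (Theorem~\ref{thm:mem}). The lower bound holds however late the diagnoser is allowed to react.
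\item For every recoverable safety type (Definition~\ref{def:type}), the worst-case detection delay is $n^2(c+o(1))^{2m}$ (Theorem~\ref{thm:del}).
\item For every recoverable type and $1\le a<c$, verification in time $a^{2m}$ times a polynomial would refute the Strong Exponential Time Hypothesis (SETH) (Theorem~\ref{thm:time}).
\end{itemize}
The first two results are unconditional. We then compute $c$ for the sensor types of \cite{dong}. For $K$-loss channels, all three results hold in the precise channel model of \cite{dong}, and the third matches its algorithm. Finally, we construct two types that store more together than the product of their capacities.

Several ingredients are borrowed. Parts (i) and (ii) of Lemma~\ref{lem:cap}, and the use of irredundant families of rows, follow \cite{mimsup}. The memory lower bound is a table look-up argument from one-way communication complexity, with addresses in the style of turtle programs \cite{turtle}. Dividing the variables of a formula between two automata is a known technique \cite{wehar}. The last example adapts constructions of Haemers \cite{haemers} and Alon \cite{alon} for the Shannon capacity.

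\subsection{Organization}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:cap} defines the capacity. Section~\ref{sec:prog} shows how a plant stores data in its sensors. Section~\ref{sec:main} states the main theorems, Section~\ref{sec:app} applies them, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Systems with Independent Sensors}
We write $[k]=\{1,\dots,k\}$, and $\varepsilon$ is the empty string. As in \cite{dong}, a plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ in which every state has an outgoing transition. It has fault events $\Sigma_F\subseteq\Sigma$, and every transition $\tau$ has a set $\mathcal O(\tau)\subseteq\Delta\cup\{\varepsilon\}$ of possible outputs. By a \emph{string} of $G$ we mean an extended string in the sense of \cite{dong}: a finite or infinite path from $q_0$ with one output chosen at each step. The output of $s$ is $\Theta(s)$. A string is \emph{faulty} if it contains a fault event, and \emph{normal} otherwise.

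Let $\Gamma$ be a finite set of \emph{modes}. In a system with $m$ sensors, the sensors monitor $m$ disjoint sets of transitions. Each monitored transition $\tau$ has an injective \emph{reading map} $\rho_\tau:\Gamma\to\Delta\cup\{\varepsilon\}$, and $\mathcal O(\tau)=\rho_\tau(\Gamma)$. Every other transition is \emph{reliable} and has one possible output. For a lossy sensor, $\Gamma=\{0,1\}$, where $0$ is a successful reading and $1$ is a loss, with $\rho_\tau(1)=\varepsilon$.

The \emph{history} $H_i(s)$ is the sequence of modes of sensor $i$ along $s$. We put $H(s)=(H_1(s),\dots,H_m(s))$ and use the same notation for segments of strings.

\begin{mydef}[Sensor Types]\label{def:type}\upshape
A \emph{type} is a non-empty LTL-definable set $S\subseteq\Gamma^\omega$. Let $P$ be the set of finite prefixes of its words.
\begin{itemize}
\item $S$ is a \emph{safety type} if it contains every infinite word whose finite prefixes all lie in $P$.
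\item $S$ is \emph{recoverable} if $P$ is closed under taking factors and, for all $u,v\in P$, there is a $w$ with $uwv\in P$.
\end{itemize}
\end{mydef}

The constraint $\varphi$ for $m$ independent sensors of type $S$ says that $H_i(s)\in S\cup P$ for every $i$. The set $P$ accounts for sensors that are used finitely often. This condition is first-order definable and hence expressible in LTL \cite{dg}. Thus $\varphi$ is a conjunction of $m$ renamed copies of one formula and has length $O(m)$. Our proofs use only the regularity of $P$.

An infinite string is \emph{compatible} if it satisfies $\varphi$. A finite string is \emph{legal} if all its histories lie in $P$. The legal strings are exactly the prefixes of compatible ones: extend each history to a word of $S$, continue the plant arbitrarily, and let each sensor follow its word.

\subsection{Diagnosability, Memory and Delay}
Let $N(G)$ be the set of outputs of legal normal strings. A finite string is \emph{ambiguous} if its output lies in $N(G)$. The system is \emph{$\varphi$-diagnosable} \cite{dong} if every compatible faulty string has a prefix that is not ambiguous.

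A diagnoser $D:\Delta^*\to\{0,1\}$ is \emph{correct} if it equals $0$ on $N(G)$ and every compatible faulty string has a prefix $t$ with $D(\Theta(t))=1$. These are conditions C2 and C1 of \cite{dong}.

\begin{mydef}[Memory and Delay]\upshape
Let $G$ be $\varphi$-diagnosable. Its \emph{memory} is the binary logarithm of the least number of states of a deterministic automaton computing a correct diagnoser. Its \emph{delay} is the supremum, over legal ambiguous faulty strings, of the number of events after the first fault, or $0$ if there is no such string.
\end{mydef}

We denote by $\Mem_S(n,m)$ and $\Del_S(n,m)$ the suprema of these quantities over $\varphi$-diagnosable systems with at most $n$ states and $m$ sensors of type $S$. The alphabets $\Sigma$ and $\Delta$ are not fixed.

\section{Capacity of a Sensor Type}\label{sec:cap}
For $u,v\in\Gamma^*$, let $M[u,v]=1$ if $uv\in P$, and let $M[u,v]=0$ otherwise. Since $P$ is regular, $M$ has finitely many distinct rows and columns. Let $r$ be the number of distinct rows. The Kronecker power $M^{\otimes b}$ is indexed by $b$-tuples of words. Its entry at $(u,v)$ is $1$ exactly when the componentwise concatenation $uv$ lies in $P^b$, the set of $b$-tuples over $P$.

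\begin{mydef}[Registers and Capacity]\upshape
A \emph{register} of size $k$ on $b$ sensors consists of $b$-tuples of words $u_x,v_x$, for $x\in[k]$, such that
\begin{equation}\label{eq:reg}
u_xv_y\in P^b\iff x=y.
\end{equation}
Let $\mu(b)$ be the largest size of a register on $b$ sensors. The \emph{capacity} of $S$ is $c=\sup_{b\ge1}\mu(b)^{1/b}$.
\end{mydef}

Intuitively, $u_x$ writes the value $x$, and $v_y$ tests whether the stored value is $y$. A register is an identity submatrix of $M^{\otimes b}$, so $c$ is the mimsup of $M$. Registers of sizes $k$ and $k'$ on disjoint sets of sensors combine into one of size $kk'$.

\begin{myexm}\label{exm:one}\upshape
Let $P$ consist of the binary words without the factor $11$. The two non-zero rows of $M$ are nested, so $\mu(1)=1$. Two sensors do store a bit: take $u_1=v_2=(1,\varepsilon)$ and $u_2=v_1=(\varepsilon,1)$. Testing the wrong value makes one sensor lose two readings in a row. The next lemma shows that longer codes do better, and that $c=2$.
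\end{myexm}

A \emph{triangular submatrix} of size $t$ is a list of $t$ rows and $t$ columns with ones on the diagonal and zeros on one side of it. We abbreviate non-deterministic finite automaton as NFA and allow several initial states.

\begin{mylem}\label{lem:cap}
The capacity has the following properties.
\begin{enumerate}[(i)]
\item If $M^{\otimes b}$ has a triangular submatrix of size $t$, then $t\le c^b$.
\item If a matrix of rank $R$ over some field has the same non-zero positions as $M$, then $c\le R$. In particular, every NFA for $P$ has at least $c$ states.
\item If $P=\Gamma_0^*$ for some $\Gamma_0\subseteq\Gamma$, then $c=1$. Otherwise $c\ge2$.
\end{enumerate}
\end{mylem}

\section{Storing Data in Unreliable Sensors}\label{sec:prog}
There are two obstacles to using a register in a plant. The plant cannot choose the mode of a sensor, and the readings may disclose the stored value. We remove both by letting two branches of the plant imitate each other's outputs.

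\subsection{Sensor Programs}
\begin{mydef}[Sensor Programs]\upshape
A \emph{sensor program} $A$ is an NFA over an alphabet $\Lambda$ whose transitions also carry lists of at most $B$ \emph{operations} $(i,\gamma)\in[m]\times\Gamma$. A run from an initial state is \emph{legal} if, for each $i$, the modes of its operations on sensor $i$ form a word of $P$. We write $R(A)$ for the set of words with a legal run, and $L(A)$ for the set of words with a legal accepting run. The size of $A$ is its number of states and transitions.
\end{mydef}

\subsection{Two-Branch System}
Let $A_0,A_1$ be sensor programs over $\Lambda$ with disjoint state sets. Fix any injective reading map $\rho$. We assume that its values, the letters of $\Lambda$, and three further symbols $\$,\bot_0,\bot_1$ are all distinct. A \emph{slot} is a triple in $\{0,1\}\times[B]\times\Gamma$, and slots are ordered lexicographically.

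\begin{mydef}[Two-Branch System]\label{def:two}\upshape
Replace each transition of $A_\beta$, with letter $\lambda$, by a fresh path. The path starts with a silent step and a reliable step with output $\lambda$. For each slot $(\beta',p,\gamma)$ in turn, it then has two steps.
\begin{itemize}
\item If $\beta'=\beta$ and the $p$th operation of the transition is $(i,\gamma)$ for some $i$, then the first step is monitored by sensor $i$ with reading map $\rho$. Otherwise it is reliable with output $\rho(\gamma)$.
\item The second step is reliable with output $\lambda$.
\end{itemize}
Add a new initial state $q_0$ and the following silent steps:
\begin{itemize}
\item from $q_0$ to every initial state of $A_0$ and $A_1$;
\item from every state of $A_\beta$ to a sink that outputs $\bot_\beta$ forever;
\item from every final state to a sink that outputs $\$$ forever.
\end{itemize}
Every added step and every first step of a path has its own event, so the plant is deterministic. In $\Gearly$, the faults are the steps from $q_0$ into $A_1$. In $\Glate$, they are the steps from the final states of $A_1$ to the $\$$-sink.
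\end{mydef}

For fixed $B$ and $\Gamma$, the plant has size linear in the sizes of the programs. A traversal of a path is \emph{clean} if each monitored step takes the mode $\gamma$ of its slot. A clean traversal performs the listed operations. Its output $h(\lambda)$ depends only on $\lambda$, and we extend $h$ to words letter by letter.

\begin{myexm}\upshape
For the sensors of Example~\ref{exm:one}, take $B=1$, $\rho(0)=o$ and $\rho(1)=\varepsilon$. Then $h(\lambda)=\lambda o\lambda\lambda o\lambda\lambda$. If a transition of $A_1$ requests a loss and the reading succeeds, the output is $\lambda o\lambda\lambda o\lambda o\lambda$. Branch $0$ cannot produce this output, so the deviation discloses the branch.
\end{myexm}

\begin{mylem}\label{lem:sim}
The two-branch system has the following properties.
\begin{enumerate}[(i)]
\item $\Glate$ is $\varphi$-diagnosable if and only if $L(A_0)\cap L(A_1)=\emptyset$. In that case its delay is $0$.
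\item Suppose that there are no final states and that $R(A_0)\cap R(A_1)$ is finite and contains $w$. Then $\Gearly$ is $\varphi$-diagnosable and has delay at least $|w|$.
\end{enumerate}
\end{mylem}

\subsection{Reusable Registers}
A \emph{register program} is an NFA with $\ell$ variables ranging over $[k]$, whose initial values are arbitrary. Each letter names at most one variable. A transition whose letter names a variable carries an \emph{access} $y\to x$, which is enabled when that variable has value $y$ and sets it to $x$. The sets $R$ and $L$ consist of the words that have a run, respectively an accepting run, from some initial values.

\begin{mylem}\label{lem:reuse}
Let $S$ be recoverable, and fix a register of size $k$ on $b$ sensors. Every register program with $\ell$ variables over $[k]$ can be converted into a sensor program on $b\ell$ sensors with the same sets $R$ and $L$. The bound $B$ and the factor by which the size grows depend only on $S$ and the register.
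\end{mylem}

\section{Worst-Case Cost of Diagnosis}\label{sec:main}

\subsection{Diagnoser Memory}
The following construction writes each register once and tests it once. It therefore applies to sensors that never recover.

\begin{mypro}\label{pro:table}
Fix a register of size $k$ on $b$ sensors. For all $\nu,\ell\ge1$, there is a $\varphi$-diagnosable system with $b\ell$ sensors, $O(\nu\ell^2)$ states and delay $0$ whose memory is at least $\nu k^\ell$.
\end{mypro}

\begin{mythm}\label{thm:mem}
Let $S$ be any type, with capacity $c$. For all $n,m\ge1$,
\[
\Mem_S(n,m)\le n\,m\,c^m\log_2(r+1).
\]
For every $0<a<c$, all sufficiently large $m$ and all $n\ge m^3$,
\[
\Mem_S(n,m)\ge n\,a^m.
\]
\end{mythm}

The idea of the lower bound is as follows. The plant emits a table with $\nu k^\ell$ bits and secretly records the address of one entry. It then emits that address, and it fails if the entry was $1$. The diagnoser learns the address only after the table has passed, so it must keep the whole table.

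Together with Lemma~\ref{lem:cap}(iii), the theorem gives a dichotomy. If $P=\Gamma_0^*$, then memory $O(nm)$ suffices. Every other type forces at least $(2-o(1))^m$ bits, and thus doubly exponentially many diagnoser states, on some plants of size polynomial in $m$.

\subsection{Detection Delay}
\begin{mythm}\label{thm:del}
Let $S$ be a safety type with capacity $c$. For all $n,m\ge1$,
\[
\Del_S(n,m)\le n^2c^{2m}.
\]
If $S$ is also recoverable, then for every $0<a<c$, all sufficiently large $m$ and all $n\ge m^3$,
\[
\Del_S(n,m)\ge n^2a^{2m}.
\]
\end{mythm}

The base is $c^2$ because a faulty string and the normal string that hides it have separate histories. Each holds half of the digits of a counter, and the fault can stay hidden until the counter is full.

\subsection{Verification Time}
SETH \cite{ip} implies that, for no $\eta>0$, satisfiability of CNF formulae with $V$ variables is decidable in time $2^{(1-\eta)V}$ times a polynomial in the length of the formula. Let $|G|$ be the length of the description of a system and its sensors.

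\begin{mythm}\label{thm:time}
Assume SETH. Let $S$ be recoverable with capacity $c$, and let $1\le a<c$. Then $\varphi$-diagnosability of systems with $m$ sensors of type $S$ cannot be decided in time $a^{2m}|G|^{O(1)}$.
\end{mythm}

\begin{remark}\label{rem:upper}\upshape
Let $S$ be a safety type whose language $P$ has an NFA with $x$ states. Trim it, make all states accepting, and run one copy per sensor. This gives a B\"uchi automaton for the constraint with at most $x^m$ states, in which each step moves at most one copy. The cycle test of \cite{dong} then takes time $x^{2m}|G|^{O(1)}$. Hence Theorem~\ref{thm:time} is tight for recoverable safety types with $x=c$.
\end{remark}

\section{Applications to Specific Sensor Types}\label{sec:app}
The safety constraints in \cite[Sec.~VI]{dong} forbid factors in the history of a lossy sensor. The $K$-loss type forbids $1^{K+1}$. The permanent-failure type forbids $10$. The dwell-time type with $k_N,k_F\ge1$ forbids $10^i1$ for $1\le i<k_N$ and $01^i0$ for $1\le i<k_F$. Intermittent failures and output fairness have $P=\Gamma^*$, so their capacity is $1$.

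\begin{mypro}\label{pro:values}
The $K$-loss, permanent-failure and dwell-time types have capacities
\[
K+1,\qquad 2,\qquad k_N+k_F-1,
\]
respectively. In each case $P$ has an NFA with exactly $c$ states. The $K$-loss and dwell-time types are recoverable.
\end{mypro}

Definition~\ref{def:two} lets a sensor monitor several transitions, and it lets a reliable transition imitate a sensor reading. The general framework of \cite{dong} permits both, but its individual scenarios are narrower. We now examine each of them.

\subsection{$K$-Loss Channels}
In the \emph{channel model}, sensor $i$ monitors all occurrences of one event $e_i$ and outputs $e_i$ or $\varepsilon$. Every other event is silent or reliably outputs its own name. This is the model of \cite[Sec.~VI-B]{dong} with $m$ lossy channels of one event each and one lossless channel.

\begin{mythm}\label{thm:kloss}
Fix $K\ge1$. For the $K$-loss type, Theorems~\ref{thm:mem}--\ref{thm:time} hold with $c=K+1$ when all systems are restricted to the channel model.
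\end{mythm}

The procedure of \cite{dong} runs here in time $(K+1)^{2m}|G|^{O(1)}$ by Remark~\ref{rem:upper}. Under SETH, no algorithm achieves a smaller base.

\subsection{Permanent Sensor Failures}
In our general model, Theorem~\ref{thm:mem} gives the base $2$ for the memory. In \cite[Sec.~VI-A]{dong}, each sensor monitors a single transition, and each output is an event name or $\varepsilon$. The memory is still exponential under these restrictions, although we do not determine its base.

\begin{mypro}\label{pro:per}
For every $\ell\ge1$, there is a $\varphi$-diagnosable system of this restricted form, with $4\ell$ permanent-failure sensors and $O(\ell^2)$ states, whose memory is at least $2^\ell$. On the other hand, the permanent-failure type satisfies $\Del_S(n,m)\le(2m+1)n^2$ in the general model.
\end{mypro}

The second statement shows that recoverability cannot be dropped from the lower bound in Theorem~\ref{thm:del}.

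\subsection{Minimum Dwell-Time}
When transitions may share symbols, Theorems~\ref{thm:mem}--\ref{thm:time} apply with $c=k_N+k_F-1$, and Remark~\ref{rem:upper} matches the conditional time bound.

\begin{remark}\upshape
Shared symbols are necessary for these lower bounds. In \cite[Sec.~VI-C]{dong}, an unreliable event outputs its own name or nothing, and no other event outputs that name. Turning all unreliable readings into losses preserves equality of outputs, and a history consisting of losses satisfies the dwell-time constraint. In that model, $\varphi$-diagnosability is therefore ordinary diagnosability with the unreliable events made silent. It does not depend on $k_N$ or $k_F$, and it is decidable in polynomial time.
\end{remark}

\subsection{Mixed Sensor Constraints}
Sensors of different types are combined in \cite[Sec.~VI-E]{dong}. Our definitions extend to this case by checking each history against its own type. One might expect a pair of sensors with capacities $c_1$ and $c_2$ to contribute a factor $c_1c_2$ to the memory. This is false.

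\begin{mypro}\label{pro:mix}
For every $g\ge13$, there are two safety types, on $\binom g5$ modes, with capacities $c_1\le g+2$ and $c_2\le\binom g2+2$ and with the following property. For every $\ell$, some $\varphi$-diagnosable system with $\ell$ sensors of each type and $O(\ell^2)$ states has memory at least $\binom g5^\ell$.
\end{mypro}

For $g=13$, we have $c_1c_2\le1200<1287=\binom g5$, and the ratio is unbounded as $g$ grows.

\section{Conclusion}\label{sec:con}
For independent sensors of one type, with shared output symbols allowed, the capacity is the exact base of the worst-case diagnoser memory. For recoverable safety types, its square is the exact base of the worst-case delay. Under SETH, its square is also the optimal base of the verification time for $K$-loss and dwell-time sensors. Two cases remain open here: the exact growth of the delay for general safety types that are not recoverable, and the optimal verification time when the capacity is smaller than the size of every NFA for $P$.

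\appendix

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
(i) Number the rows and columns so that entry $(x,y)$ is $0$ for $x>y$. At least $t^p/(pt)$ vectors of $[t]^p$ have the same coordinate sum. These vectors index rows and columns of $M^{\otimes bp}$. An entry $1$ at $(x,y)$ forces $x\le y$ in every coordinate, and hence $x=y$. The diagonal entries are $1$. So $c^{bp}\ge\mu(bp)\ge t^p/(pt)$. Take $p$th roots and let $p\to\infty$.

(ii) The $b$th Kronecker power of the given matrix has rank $R^b$. A register of size $k$ selects a non-singular diagonal $k\times k$ submatrix of it, so $k\le R^b$. For an NFA, take the rational matrix whose entry at $(u,v)$ counts the accepting runs on $uv$. Splitting the runs at the state reached after $u$ shows that its rank is at most the number of states.

(iii) We have $c\ge1$ because $\varepsilon\in P$. If $P=\Gamma_0^*$, then (ii) gives $c=1$. Suppose that the row of some $u\in P$ differs from the row of $\varepsilon$ in a column $v$. Both rows have a $1$ in column $\varepsilon$, so we obtain a triangular submatrix of size $2$, and $c\ge2$. If there is no such $u$, then $u\gamma\in P\iff\gamma\in P$ for all $u\in P$ and $\gamma\in\Gamma$. This means that $P=(P\cap\Gamma)^*$.
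\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We first prove the following claim.

\smallskip
$(*)$ \emph{Let $s_0,s_1$ be finite strings in branches $0$ and $1$ with the same output. Then they have completed the same number of paths, with the same letters, and all these traversals are clean.}
\smallskip

Every path outputs exactly $1+2B|\Gamma|$ letters of $\Lambda$, and its last step outputs one of them. Counting these letters gives the first two assertions. Inside a path, the output between two consecutive letters comes from the same slot $(\beta',p,\gamma)$ in both strings. In branch $1-\beta'$, this step is reliable and outputs $\rho(\gamma)$. So it outputs $\rho(\gamma)$ in branch $\beta'$ as well. If it is monitored there, then its mode is $\gamma$, since $\rho$ is injective. This proves $(*)$. If $s_0$ and $s_1$ are legal, their completed paths thus form legal runs of $A_0$ and $A_1$ on one word.

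(i) A word $w\in L(A_0)\cap L(A_1)$ yields a faulty and a normal string with output $h(w)\$^\omega$. Both are compatible, since their histories are finite and lie in $P$. So $\Glate$ is not $\varphi$-diagnosable.

Now let the intersection be empty. The first step after a fault outputs $\$$. A normal string outputs $\$$ only after leaving a final state of $A_0$. If a legal faulty string with $\$$ in its output were ambiguous, then $(*)$ would give a word in the intersection. Hence $\Glate$ is $\varphi$-diagnosable with delay $0$.

(ii) All non-empty normal strings lie in branch $0$. A compatible faulty string either outputs $\bot_1$ or completes more paths than the length of any word in $R(A_0)\cap R(A_1)$. In both cases it has a prefix that is not ambiguous, by $(*)$ in the second case. The clean strings for $w$ in the two branches are legal and have the same output. The faulty one has at least $|w|$ events after the fault.
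\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reuse}]
Whether $uwv\in P$ depends on $u$ only through its row of $M$, and on $v$ only through its column. So there is a finite set $W$ such that any $u,v\in P$ satisfy $uwv\in P$ for some $w\in W$.

Give each variable its own $b$ sensors. Replace a transition with access $y\to x$ by one transition for each $w\in W^b$, performing $v_ywu_x$ on the sensors of that variable. After the accesses $y_1\to x_1,\dots,y_p\to x_p$, these sensors have the histories
\begin{equation}\label{eq:hist}
v_{y_1}w_1\,(u_{x_1}v_{y_2})\,w_2\,(u_{x_2}v_{y_3})\cdots w_p\,u_{x_p}.
\end{equation}

\emph{Soundness.} Suppose that \eqref{eq:hist} lies in $P^b$. Then each factor $u_{x_i}v_{y_{i+1}}$ does too, and $y_{i+1}=x_i$ by \eqref{eq:reg}. The accesses are therefore enabled from the initial value $y_1$. This holds for arbitrary $w_i$.

\emph{Completeness.} Suppose that $y_{i+1}=x_i$ for all $i$. Then $v_{y_1}$, $u_{x_p}$ and all bracketed factors lie in $P^b$, by \eqref{eq:reg} and closure under factors. Choosing $w_1,\dots,w_p\in W^b$ from left to right keeps \eqref{eq:hist} in $P^b$.
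\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:table}]
An \emph{address} is a tuple $x=(x_0,\dots,x_\ell)\in[\nu]\times[k]^\ell$. The \emph{data letters} are $0,1,\#_0,\dots,\#_\ell$. For a data word $\alpha$, define $\alpha[x]$ as follows. Start at the left end. For $j=0,\dots,\ell$, move just past the $x_j$th next occurrence of $\#_j$. Then $\alpha[x]$ is the following letter, and it is undefined if this process fails. Using further letters, put $\langle x\rangle=\langle0,x_0\rangle\cdots\langle\ell,x_\ell\rangle$.

Place $\ell$ copies of the register on disjoint sets of sensors. For $\beta\in\{0,1\}$, the program $A_\beta$ works as follows.
\begin{enumerate}
\item In stage $j=0,\dots,\ell$, it reads data letters and counts the occurrences of $\#_j$, up to $\nu$ if $j=0$ and up to $k$ otherwise. On the $y$th occurrence it may end the stage. It then keeps $y$ in its state if $j=0$, and performs $u_y$ on register $j$ if $j\ge1$.
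\item It reads the letter $\beta$, and then any number of data letters.
\item It reads $\langle0,y\rangle$, where $y$ is the value kept in stage $0$. For $j=1,\dots,\ell$, it reads some letter $\langle j,y\rangle$ and performs $v_y$ on register $j$. Then it accepts.
\end{enumerate}
There are $O(\nu\ell)$ states, each with $O(\ell)$ transitions, and $B$ is constant. By \eqref{eq:reg}, an accepting run is legal exactly when the address chosen in the first step equals the address read in the third. Hence
\[
L(A_\beta)=\{\alpha\langle x\rangle:\alpha[x]=\beta\}.
\]
These two languages are disjoint. By Lemma~\ref{lem:sim}, $\Glate$ is $\varphi$-diagnosable with delay $0$. It has $O(\nu\ell^2)$ states.

Every table $d:[\nu]\times[k]^\ell\to\{0,1\}$ has a data word $\alpha_d$ with $\alpha_d[x]=d(x)$ for all $x$. To construct it, assign the word $d(x)$ to each full address $x$. To a partial address $(x_0,\dots,x_{j-1})$, assign $\#_j\omega_1\#_j\omega_2\cdots$, where $\omega_y$ is the word assigned to its extension by $y$. Let $\alpha_d$ be the word of the empty address. The look-up succeeds because no $\omega_y$ contains $\#_j$.

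Suppose that an automaton computing a correct diagnoser $D$ reaches the same state on $h(\alpha_d)$ and $h(\alpha_{d'})$, where $d\ne d'$. By symmetry, assume that $d(x)=1$ and $d'(x)=0$ for some $x$. Then $h(\alpha_d\langle x\rangle)\$^\omega$ is the output of a compatible faulty string. Its fault occurs after $h(\alpha_d\langle x\rangle)$ has been emitted, so $D$ is $0$ on all prefixes of that word. Thus $D(h(\alpha_d\langle x\rangle)\$^i)=1$ for some $i$. It follows that $D(h(\alpha_{d'}\langle x\rangle)\$^i)=1$. This word lies in $N(\Glate)$, a contradiction. The automaton therefore has at least $2^{\nu k^\ell}$ states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
\emph{Upper bound.} For a $\varphi$-diagnosable system, the diagnoser that equals $1$ exactly outside $N(G)$ is correct. It suffices to count the Myhill--Nerode classes of $N(G)$.

For $\alpha\in\Delta^*$ and $q\in Q$, let $F_q(\alpha)$ be the entrywise OR of the rows $H(s)$ of $M^{\otimes m}$, over all normal finite strings $s$ that end in $q$ and have output $\alpha$. Then $\alpha\alpha'\in N(G)$ if and only if there are a state $q$ and a fault-free segment $t$ from $q$, with output $\alpha'$, such that $F_q(\alpha)$ has a $1$ in column $H(t)$. So the tuple $(F_q(\alpha))_{q\in Q}$ determines the class of $\alpha$.

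Write an OR of rows using as few rows as possible. Each of them has a $1$ in some column where the others have $0$. These rows and columns form a register, so there are at most $\mu(m)\le c^m$ rows. Since $M^{\otimes m}$ has at most $r^m$ distinct rows, there are at most
\[
(r^m+1)^{\mu(m)}\le(r+1)^{mc^m}
\]
distinct ORs. Raising this number to the power $n$ gives the bound.

\emph{Lower bound.} Choose a register with $k^{1/b}>a$, and let $\ell=\lfloor m/b\rfloor$. The remaining sensors are unused. The system of Proposition~\ref{pro:table} has at most $C\nu m^2$ states, for a constant $C$. Put $\nu=\lfloor n/(Cm^2)\rfloor$. For large $m$ and $n\ge m^3$, the memory is at least
\[
\nu k^\ell\ge\frac{n\,k^{m/b}}{2Ckm^2}\ge na^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:del}]
\emph{Upper bound.} Let $G$ be $\varphi$-diagnosable. Let $s$ be a legal faulty string with $L$ events after its first fault, and let $w$ be a legal normal string with the same output. For $0\le i\le L$, write $s=s_is_i'$, where $s_i$ ends $i$ events after the first fault. Write $w=w_iw_i'$, where $w_i$ is the shortest prefix with output $\Theta(s_i)$. The \emph{configuration} at $i$ consists of the end states of $s_i$ and $w_i$, together with the rows of $M$ given by their $2m$ histories.

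These configurations are distinct. Indeed, suppose that those at $i<j$ agree. Then the segments between $i$ and $j$ can be repeated any number of times in both strings, preserving legality and equality of outputs. Infinite repetition gives an infinite faulty string whose prefixes are all legal and ambiguous. It is compatible because $S$ is a safety type, which contradicts $\varphi$-diagnosability. Hence $L<n^2r^{2m}$, and we may choose $s$ and $w$ with $L$ maximal.

Fix a pair of plant states, and let $I$ be the set of indices $i$ at which $(s_i,w_i)$ ends in this pair. For $i<j$ in $I$, the strings $s_js_i'$ and $w_jw_i'$ are strings of $G$ with the same output. The second is normal, and the first has $L+j-i>L$ events after its first fault. By maximality, one of them is not legal. Therefore
\[
M^{\otimes2m}\big[(H(s_j),H(w_j)),\,(H(s_i'),H(w_i'))\big]
\]
is $0$ for $i<j$, and it is $1$ for $i=j$. Lemma~\ref{lem:cap}(i) gives $|I|\le c^{2m}$. Summing over all pairs of states yields $L+1\le n^2c^{2m}$.

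\emph{Lower bound.} Choose a register with $k^{1/b}>a$, and let $\ell=\lfloor m/b\rfloor$. We define two register programs without final states. Each \emph{owns} $\ell+1$ digits of a mixed-radix counter: its $\ell$ variables, with values in $[k]$, and one digit in $[\nu]$, which is kept in its state and is initially $1$. Number all these digits $1,\dots,2\ell+2$. Each program also keeps a position $d$ in its state, initially $1$. At position $d$ it can read two letters.
\begin{itemize}
\item On $\mathsf{inc}_d$, the owner of digit $d$ checks that the digit is not maximal and increases it by one. Both programs move to position $1$.
\item On $\mathsf{carry}_d$, which exists only for $d<2\ell+2$, the owner checks that the digit is maximal and resets it to $1$. Both programs move to position $d+1$.
\end{itemize}
If digit $d$ is the $j$th variable of its owner, then these letters name variable $j$. The other program accesses its own $j$th variable without changing it. Both programs have size $O(\nu\ell)$.

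A word on which both programs have a run consists of blocks $\mathsf{carry}_1\cdots\mathsf{carry}_{d-1}\mathsf{inc}_d$, followed by at most $2\ell+1$ further letters. Each block increases the counter by one, and the counter has $\nu^2k^{2\ell}$ values. So there are finitely many such words. Starting from the least value gives one with $\nu^2k^{2\ell}-1$ blocks.

By Lemmas~\ref{lem:reuse} and \ref{lem:sim}(ii), we obtain a $\varphi$-diagnosable system with at most $C\nu m$ states and delay at least $\nu^2k^{2\ell}-1$, for a constant $C$. With $\nu=\lfloor n/(Cm)\rfloor$, this delay is $\Omega(n^2k^{2m/b}/m^2)$. It exceeds $n^2a^{2m}$ for large $m$ and $n\ge m^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Start with a register whose rate $k^{1/b}$ exceeds $a$. Combine sufficiently many copies and discard at most half of the values. This gives a register of size $2^\kappa$ on some number $b$ of sensors, with $2^{\kappa/b}>a$.

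Given a CNF formula with $V$ Boolean variables and $J$ clauses, put $\ell=\lceil V/(2\kappa)\rceil$ and $m=b\ell$. Divide the Boolean variables into $2\ell$ groups of at most $\kappa$. Assign one group to each of the $\ell$ variables of each of two register programs. A value of a program variable encodes a truth assignment to its group.

Both programs have states $0,\dots,J$, with $0$ initial and $J$ final. For each literal $\xi$ of clause $j$, the letter $(j,\xi)$ leads from $j-1$ to $j$. It names the program variable whose group contains the variable of $\xi$. Both programs access their variable with this index and leave it unchanged. The program that owns the group allows only the values that make $\xi$ true.

The initial values are arbitrary and never change. So the programs accept a common word if and only if the formula is satisfiable. Lemmas~\ref{lem:reuse} and \ref{lem:sim}(i) produce, in polynomial time, a system with $m$ sensors that is $\varphi$-diagnosable if and only if the formula is unsatisfiable. Finally, $a^{2m}=O((a^{b/\kappa})^V)$ and $a^{b/\kappa}<2$. An algorithm with the stated running time would therefore refute SETH.
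\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:values}]
By Lemma~\ref{lem:cap}, it suffices to give an NFA and a triangular submatrix of $M$ of the same size. For each of the three types, $P$ is the set of all words without a forbidden factor.

\emph{$K$-loss.} Counting the current run of losses takes $K+1$ states. For $0\le i,j\le K$, the entry in row $1^i$ and column $1^{K-j}$ is $1$ exactly when $i\le j$. The type is recoverable with $w=0$.

\emph{Permanent failures.} The language $P=0^*1^*$ has a two-state NFA. The rows $\varepsilon,1$ and the columns $0,\varepsilon$ are triangular.

\emph{Dwell-time.} Take a cycle of length $k_N$ labeled $0$ and a cycle of length $k_F$ labeled $1$, sharing one state. On each cycle of length at least two, add a self-loop with the same label at one unshared state. Make all $k_N+k_F-1$ states initial and final. The label can change only at the shared state. The non-empty $0$-labeled walks from that state to itself have exactly the lengths at least $k_N$, and likewise for $1$ and $k_F$. So this NFA accepts $P$. It is strongly connected, which gives recoverability.

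List the rows $10^i$ for $1\le i\le k_N$, followed by $01^i$ for $1\le i<k_F$. List the columns $0^{k_N-j}1$ for $1\le j\le k_N$, followed by $1^{k_F-j}0$ for $1\le j<k_F$. The diagonal words $10^{k_N}1$ and $01^{k_F}0$ lie in $P$. A word above the diagonal is $10^{k_N-(j-i)}1$ or $01^{k_F-(j-i)}0$ with $i<j$, or it is $10^i1^{k_F-j}0$. Each of these contains a forbidden factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kloss}]
The upper bounds hold for every subclass of systems. For the lower bounds, apply the proof of Lemma~\ref{lem:cap}(i) to the rows $1^i$ and the columns $1^{K-j}$. It gives registers with $k^{1/b}$ arbitrarily close to $K+1$ whose words contain only losses.

In Definition~\ref{def:two}, delete the slots with $\gamma=0$. Label the steps monitored by sensor $i$ with $e_i$, and label every other non-silent step with its output. The reliable steps that imitate losses are silent, so the system belongs to the channel model. Claim $(*)$ still holds, because a successful reading in a slot outputs $e_i$ where the other branch is silent. The programs of Proposition~\ref{pro:table} request only losses, so the memory bound follows.

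Theorems~\ref{thm:del} and \ref{thm:time} use the lists $v_ywu_x$ of Lemma~\ref{lem:reuse}. We implement such a list with one group of slots for $v_y$ and a second group for $u_x$. Between the groups, \emph{both} branches execute the events $e_i$ of the $b$ sensors of the variable named by $\lambda$, if there is one, and then output $\lambda$. Claim $(*)$ applies to the two groups of slots, while the middle readings are unconstrained.

The soundness part of Lemma~\ref{lem:reuse} holds for arbitrary middle readings. So legal strings with equal outputs in the two branches still give runs of the register programs on a common word. Conversely, given such runs, let all middle readings succeed. Since $u0v\in P$ for all $u,v\in P$, the histories \eqref{eq:hist} lie in $P^b$, and the two outputs agree. Lemma~\ref{lem:sim} thus holds for the register programs, and the remaining arguments are unchanged.
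\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:per}]
The pairs $u_1=(\varepsilon,1)$, $v_1=(0,\varepsilon)$, $u_2=(1,\varepsilon)$ and $v_2=(\varepsilon,0)$ form a register of size $2$. Use it in Proposition~\ref{pro:table} with $\nu=1$, and give the two branches disjoint sets of $2\ell$ sensors. Name each non-silent step after its non-empty output.

Each sensor now monitors two transitions. One lies on a path with a letter $\#_j$, and the other on a path with a letter $\langle j,y\rangle$. Merge these transitions by identifying their sources and identifying their targets. The two steps leaving the merged target have different events, so the plant remains deterministic.

A string may now leave a merged transition along the wrong path. Take two strings with equal outputs in different branches, and consider the first slot at which either does so. In that slot only one branch has a monitored step. The other branch repeats the current letter, whereas the wrong path outputs a different one. This is impossible, so $(*)$ still holds. All clean strings survive the merging. The proofs of Lemma~\ref{lem:sim}(i) and Proposition~\ref{pro:table} therefore apply and give memory at least $2^\ell$.

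For the delay, recall that the $L+1$ configurations in the proof of Theorem~\ref{thm:del} are distinct. The row of a legal history changes only at its first loss. So the tuple of $2m$ rows takes at most $2m+1$ values, and $L+1\le(2m+1)n^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:mix}]
Let the modes be the $5$-element subsets of $[g]$. The first type requires $|Y\cap Z|\in\{1,3,5\}$ for all consecutive modes $Y,Z$. The second requires $|Y\cap Z|\in\{2,5\}$. Both are non-empty LTL safety types.

For non-empty $u,v\in P$, the entry $M[u,v]$ depends only on the last mode $Y$ of $u$ and the first mode $Z$ of $v$. For the first type, it equals $|Y\cap Z|\bmod2$. This counts common points, so this part of $M$ has rank at most $g$ over $\mathbb F_2$. For the second type, it equals $\binom{|Y\cap Z|}2\bmod3$. This counts common pairs, so the rank is at most $\binom g2$ over $\mathbb F_3$. Rows and columns indexed by words outside $P$ are zero, and the row and column of $\varepsilon$ add at most $2$ to the rank. Lemma~\ref{lem:cap}(ii) gives the bounds on $c_1$ and $c_2$.

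The two intersection conditions hold together exactly when $Y=Z$. So $u_Y=v_Y=(Y,Y)$ defines a register of size $\binom g5$ on one sensor of each type. The proofs of Lemma~\ref{lem:sim} and Proposition~\ref{pro:table} do not use that the sensors have the same type. Applying the latter with $\nu=1$ completes the proof.
\end{proof}

\end{document}
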